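# HyperLogLog-Size Sketches for All Monotone Sublinear Frequency Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Given shared hash functions, the number of distinct keys in a data set can be estimated from a composable sketch of double-logarithmic size. Cohen (KDD 2017) obtained such sketches for the statistics $\sum_x f(w_x)$ of the key frequencies $w_x$ when $f$ is a mixture of soft caps. For other concave functions, including the frequency caps $\min\{w,T\}$, that construction has an error of about 12% that does not decrease with the sketch size.

We remove this error, and we also drop concavity. Let $f$ be nondecreasing with $f(w)/w$ nonincreasing, and let the element values be at least $1$ with sum at most $N$. We give a composable sketch that never exceeds $O(\epsilon^{-2}\log(1/\delta)+\log\log N)$ bits and has relative error at most $\epsilon$ with probability $1-\delta$. The constant is independent of $f$, and the bound is optimal for the class. For constant $\delta$ and $n$ possible keys, storing the hash functions as well gives a total of $O(\epsilon^{-2}+\log n+\log\log N)$ bits.

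We also give one sketch of $O(\epsilon^{-2}\log N)$ bits that estimates each nondecreasing concave statistic with normalized root mean squared error $\epsilon$. We prove a matching lower bound for small $\epsilon$ and $n\ge N\ge\epsilon^{-3}$. The main idea is to correct a soft measurement using estimated frequencies, and to compute the correction by multilevel Monte Carlo.

## 1 Introduction

A data set $W$ is a collection of elements $(x,v)$, each with a *key* $x\in[n]$ and a real *value* $v\ge1$. The sum of all values is at most a known bound $N\ge4$. The *weight* $w_x$ of a key is the sum of the values of its elements. For a function with $f(0)=0$, the *$f$-statistic* is
$$f(W)=\sum_x f(w_x).$$
A sketch is *composable* if the sketches of two parts of the data determine the sketch of the whole. The parts may share keys. The normalized root mean squared error (NRMSE) of an estimate $\hat f$ is $(\mathsf E(\hat f-f(W))^2)^{1/2}/f(W)$.

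The benchmark is distinct counting. HyperLogLog [13] and its compact representations use $O(\epsilon^{-2}+\log\log n)$ bits when the platform provides the hash functions. When these must be stored, the optimal size is $\Theta(\epsilon^{-2}\log(1/\delta)+\log n)$ [5, 18, 19], and a composable sketch attains it [20].

We study the class of *monotone sublinear*, or quasi-concave, functions
$$\mathcal Q=\{f:[1,N]\to(0,\infty)\ :\ f(w)\text{ is nondecreasing and }f(w)/w\text{ is nonincreasing}\}.$$
It contains every nonzero nondecreasing concave function on $[0,\infty)$ with $f(0)=0$. We call these *concave sublinear*. Examples are the caps $\mathsf{cap}_T(w)=\min\{w,T\}$ used in planning advertising campaigns and the capped moments used in word embeddings (see [11]). The class $\mathcal Q$ is closed under maxima, so it also contains nonconcave functions such as $\max\{\mathsf{cap}_T(w),\sqrt w\}$.

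The closest earlier work is that of Cohen [11]. It gives composable sketches of size $O(\epsilon^{-2}+\log\log n)$ for the *soft capping span*, which consists of the functions $\int a(t)(1-e^{-wt})\,dt$ with $a\ge0$. It also gives a multi-objective sketch for that span with logarithmic overhead. Other concave functions are approximated to about 12% using signed $a$, and the tradeoff for hard caps is left open. Pettie and Wang [23] emulate HyperLogLog exactly for Bernstein functions, which are the soft span together with sums and distinct counts. Jayaram and Woodruff [16] give nearly optimal streaming algorithms for the moments $w^p$ with $p<1$, which lie in the soft span.

Outside the soft span, arbitrary accuracy has cost more. We quote the bounds for $N=\mathrm{poly}(n)$ and constant $\delta$.

- Sampling estimates caps in a stream with $O(\epsilon^{-2}\log n)$ bits [10]. The composable samples of [10, 12] need a second pass to produce the estimate.
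- The linear sketches of [23, 24] use $O(\epsilon^{-2}\log^2n)$ bits and allow deletions. They apply to concave functions by Pólya's criterion. The general sketches of [6, 7] have larger polylogarithmic size.
- Chen, Indyk and Woodruff [9] estimate $\mathsf{cap}_T$ in a stream with $O(\epsilon^{-2}+\log n)$ bits, hash functions included, when $T$ is a constant.

The challenge posed in [11] was to meet the size of a distinct counter for every concave sublinear statistic. None of these results meets it for a general cap.

### Contributions overview and organization

Our main result, Theorem 5.4, is that every $f\in\mathcal Q$ has a composable sketch of worst-case size
$$O\big(\epsilon^{-2}\log(1/\delta)+\log\log N\big)\ \text{bits}.$$
Its estimate has NRMSE at most $\epsilon$, and relative error at most $\epsilon$ with probability $1-\delta$. For constant $\delta$, the probability guarantee also holds with explicit hash functions, in $O(\epsilon^{-2}+\log n+\log\log N)$ bits overall (Theorem 5.5). Theorems 6.1 and 6.2 give the upper and lower bounds for a multi-objective sketch of the concave sublinear functions.

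Size means the number of bits kept between operations. As in [11], hash functions come from the platform, except in Theorem 5.5, and each element is processed with fresh random coins. The element mapping may evaluate $f$ and draw Bernoulli and Poisson variables. The data do not depend on the randomness. We do not optimize time, and our constants are large, so the improvement is asymptotic.

In Section 2 we express a function in $\mathcal Q$ as a mixture of soft caps, each multiplied by a bounded correction. In Section 3 we mark keys using the element mapping of [11] and sum their corrections. This is an inverse-probability estimate, as in [12], and it requires the weights of the marked keys. We approximate it in one pass, with error $\eta$, using $O(\eta^{-3/2}\log(2/\eta))$ bits.

The exponent $3/2$ is below $2$. In Section 4 this lets multilevel Monte Carlo [14, 15] reduce the average cost per measurement to a constant. Precision sampling [2] is an earlier use of nonuniform precision in sketching. Section 5 handles the unknown magnitude of $f(W)$, Section 6 treats multi-objective sketches, and Section 7 discusses limits.

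All hidden constants are absolute, logarithms are base $2$, and $S=\lceil\log N\rceil$.

## 2 Scale mixtures

We scale $f\in\mathcal Q$ so that $f(1)=1$. We extend it by $f(w)=w$ on $[0,1]$ and $f(w)=f(N)$ for $w>N$. This preserves both monotonicity properties, and it preserves concavity for a concave sublinear $f$. For nonempty $W$ we have $1\le f(W)\le N$. Our sketch will measure the truncations $\min\{1,2^{-\ell}f\}$ through the following representation.

**Definition 2.1.** Fix a sufficiently large absolute constant $C_0$. A *scale mixture* for $h:[0,\infty)\to[0,1]$ consists of numbers $\pi_s\ge0$ and $\kappa_s\ge1$ and functions $\phi_s:[0,\infty)\to\mathbb R$, for $s=0,\dots,S$, with $\sum_s\pi_s\le1$. For all $w>0$, writing $z_s=w/2^s$, we require:

- **(M1)** $\sum_s\pi_s(1-e^{-z_s})\,\phi_s(z_s)=h(w)$.
- **(M2)** $\sum_s\pi_s\min\{1,z_s\}\le4h(w)$.
- **(M3)** $\pi_s\kappa_s\min\{1,z_s\}\le h(w)$ for each $s$.
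- **(M4)** $\phi_s=\phi_s^\circ+\phi_s^\bullet$. The first part satisfies $|\phi_s^\circ|\le C_0$ and $|\phi_s^\circ(z)-\phi_s^\circ(z')|\le C_0|e^{-z}-e^{-z'}|$. The second vanishes outside $(1,2)$, has total variation at most $C_0$, and is $C_0\kappa_s$-Lipschitz.

Condition (M2) bounds the total contribution of all scales with no factor of $S$. Condition (M3) says that a scale with a steep correction is used rarely.

**Lemma 2.2.** Let $h:[0,\infty)\to[0,1]$ be nondecreasing, with $h(0)=0$ and $h(w)/w$ nonincreasing. Suppose that $h$ is linear on $[0,1]$ and constant on $[2^S,\infty)$. Then $h$ has a scale mixture.

*Proof.* For $s\ge-1$ put $\nu_s=h(2^s)$, $p_s=\nu_s/2^s$, and
$$\Delta_s=\nu_{s+1}-\nu_s,\qquad \Gamma_s=2\nu_s-\nu_{s+1}=2^{s+1}(p_s-p_{s+1}).$$
Both are nonnegative, and $\Delta_s+\Gamma_s=\nu_s$. For $0\le s\le S$ put
$$c_s=2\Delta_{s-1}-\Delta_s=\Gamma_s-\Gamma_{s-1},\qquad a_s=\min\{2\Delta_{s-1}+\Delta_s,\ \Gamma_{s-1}+\Gamma_s\}.$$
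Then $|c_s|\le a_s\le2\nu_s$ and $\sum_sa_s\le3$.

Let $\bar h(w)=\sum_sc_s\min\{1,w/2^s\}$. Since $\Delta_S=0$, its slope telescopes to $\Delta_s/2^s$ on $[2^s,2^{s+1}]$ and to $\nu_0$ on $[0,1]$. So $\bar h$ is the linear interpolant of $h$ at the powers of two. Let $r_s$ equal $h-\bar h$ on $[2^s,2^{s+1}]$ and $0$ elsewhere. Then $h=\bar h+\sum_sr_s$.

We bound the total variation of $r_s$ in two ways. On $[2^s,2^{s+1}]$, both $h$ and $\bar h$ increase by $\Delta_s$, which gives the bound $2\Delta_s$. On the same interval, both $h(w)/w$ and $\bar h(w)/w$ decrease from $p_s$ to $p_{s+1}$. Their difference has magnitude at most $p_s-p_{s+1}$ and variation at most twice that. Multiplying by $w$ gives the bound $(2\cdot2^{s+1}+2^s)(p_s-p_{s+1})\le3\Gamma_s$. So the variation of $r_s$, and hence its magnitude, is at most $3a_s$.

For $0<w\le w'$ we have $0\le h(w')-h(w)\le(w'-w)h(w)/w$. Together with $0\le\Delta_s\le\nu_s$, this shows that $z\mapsto r_s(2^sz)$ is $\nu_s$-Lipschitz.

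Set $\pi_s=a_s/3$. If $a_s=0$, then $c_s$ and $r_s$ vanish, and we take $\kappa_s=1$ and $\phi_s=0$. Otherwise take
$$\kappa_s=\frac{\nu_s}{\pi_s}\ge1,\qquad \phi_s^\circ(z)=\frac{c_s\min\{1,z\}}{\pi_s(1-e^{-z})},\qquad \phi_s^\bullet(z)=\frac{r_s(2^sz)}{\pi_s(1-e^{-z})},$$
extended continuously to $z=0$. Then (M1) holds, and the bounds above give (M4). Condition (M3) follows from $\nu_s\min\{1,w/2^s\}\le h(w)$.

For (M2), the first bound in the definition of $a_s$ gives $\sum_{2^s\le w}a_s\le3h(2w)\le6h(w)$. If some scale has $2^s>w$, let $s_0$ be the least one. The second bound telescopes to
$$\sum_{s\ge s_0}\frac{a_s}{2^s}\le p_{s_0-1}+2p_{s_0}\le4p_{s_0}\le\frac{4h(w)}w .$$
So the left side of (M2) is at most $10h(w)/3$. ∎

## 3 Probe measurements

Fix a scale mixture for $h$. The structures in this section and the next are defined for all data. Their analysis assumes that $\lambda:=h(W)\le1$.

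We use a standard moment bound. If $V=\sum_xV_x$ is a sum of $d$-wise independent variables in $[0,1]$ and $\mathsf EV=\mu$, then
$$\mathsf EV^d\le\mu(\mu+1)\cdots(\mu+d-1).\tag{1}$$
Indeed, for $i<d$ we have $\mathsf E[V_{x_1}\cdots V_{x_i}V]\le(i+\mu)\,\mathsf E[V_{x_1}\cdots V_{x_i}]$, and (1) follows by summation and induction.

### 3.1 The exact measurement

A *probe* has a 17-wise independent hash function $\sigma$. It assigns a key the scale $s$ with probability $\pi_s$, and discards the key with the remaining probability. Put $z_x=w_x/2^{\sigma(x)}$, with $z_x=0$ for discarded keys.

Each element $(x,v)$ of a retained key *marks* it independently with probability $1-\exp(-v/2^{\sigma(x)})$. Given $\sigma$, key $x$ is therefore marked with probability $1-e^{-z_x}$. Let $m$ be the number of marked keys. The *exact measurement* is
$$X=\sum_{x\text{ marked}}\phi_{\sigma(x)}(z_x).$$
From (M1), (M2), (M4) and (1),
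$$\mathsf EX=\lambda,\qquad |X|=O(m),\qquad \mathsf Em^d=O(\lambda)\quad(1\le d\le17).\tag{2}$$

### 3.2 Element mapping

A *block of resolution* $j\ge0$ is a composable structure that approximates $X$. Its parameters are
$$b=2^j,\qquad\eta=b^{-4},\qquad Y=b^{17},\qquad K=b^{26},\qquad\bar\kappa_s=\min\{\kappa_s,b^{16}\}.$$
The block estimates the magnified weights $y_x=\bar\kappa_{\sigma(x)}z_x$, where $y_x=0$ for discarded keys. Define
$$g_s(y)=\begin{cases}\phi_s(y/\bar\kappa_s)&\text{if }\kappa_s\le b^{16},\\ \phi_s^\circ(y/\bar\kappa_s)&\text{otherwise.}\end{cases}$$
By (M4), the magnitude, total variation and Lipschitz constant of $g_s$ are at most $2C_0$. Moreover,
$$|g_s(y)-g_s(Y)|=O(\eta)\qquad\text{for }y\ge Y.\tag{3}$$
This is trivial for $j=0$. For $j\ge1$ we have $Y/\bar\kappa_s\ge b\ge2$, so the difference is at most $C_0e^{-b}$.

We cannot afford to store the scale of a marked key, which takes about $\log\log N$ bits. We store instead a *label* $\psi_s$, which is a step function on the grid $\{0,1/K,\dots,Y\}$. To construct it, scan the grid and begin a new step whenever $g_s$ differs by more than $\eta$ from its value at the start of the current step. On each step, round that starting value to a multiple of $\eta$. Then $|\psi_s-g_s|\le2\eta$ on the grid. There are at most $2C_0/\eta+1$ steps, so a label takes $O((j+1)b^4)$ bits.

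A block has two parts.

- The *table* is a CountSketch [8] of randomly rounded values. It has 31 rows, each with $b^6$ pairs of counters that saturate at $2KY$. In row $i$, a 3-wise independent hash function $H_i$ maps each key to a uniform counter. The functions $\sigma,H_1,\dots,H_{31}$ are independent.
- The *list* is a set of records. If it has more than $b$ members, it is replaced by a permanent overflow symbol. As in [3], a record identifies its key only through short hash values.

> **Algorithm 1: Processing an element $(x,v)$ in a block**
>
> 1. If $x$ is discarded, stop. Otherwise let $s=\sigma(x)$.
> 2. In each row $i$, add an independent $\mathrm{Poisson}(K\bar\kappa_sv/2^s)$ variable to counter $H_i(x)$.
> 3. If the element marks $x$, insert the record $(H_1(x),\dots,H_{31}(x),\psi_s)$ into the list.

Two blocks are merged by adding the counters with saturation and taking the union of the lists with overflow. This operation is commutative and associative. A block occupies a fixed number $\beta_j=O((j+1)2^{6j})$ of bits.

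A block is *empty* if its list is empty and all its counters are zero. By (M2),
$$\Pr[\text{the block is nonempty}]\le\sum_x\mathsf E\min\{1,(1+31Kb^{16})z_x\}\le2^{42j+7}\lambda.\tag{4}$$

### 3.3 The approximate measurement

For a record and a row, take the addressed counter minus the other counter of its pair. Divide by $K$ and clip the result to $[0,Y]$. Let $\hat y$ be the median of these 31 row estimates. The *approximate measurement* $X^{(j)}$ is the sum of $\psi(\hat y)$ over the records, where $\psi$ is the label of the record. On overflow we set $X^{(j)}=0$. In all cases $|X^{(j)}|=O(m)$.

**Lemma 3.1.** $\mathsf E(X^{(j)}-X)^2=O(\sqrt\lambda\;2^{-8j})$.

*Proof.* Call $\sigma$ *good* if

1. $V:=\sum_x\min\{1,(y_x/\eta)^2\}\le b^5$,
2. $\sum_x\min\{1,z_x\}\le b$, and
3. no key has both $\kappa_{\sigma(x)}>b^{16}$ and $z_x\in(1,2)$.

We first show that $\sigma$ is good except with probability $O(b^{-16})$. Consider the contribution to $\mathsf EV$ of a key of weight $w$. The scales with $2^s\le w$ contribute at most $4h(w)$, by (M2). For $2^s>w$, put $u=\bar\kappa_sw/(2^s\eta)$. By (M3),
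$$\pi_s\min\{1,u^2\}\le\pi_su\min\{1,u\}\le b^4h(w)\min\{1,b^{20}w/2^s\}.$$
These terms sum to at most $(20j+2)b^4h(w)$. Hence $\mathsf EV=O((j+1)b^4)$. By (1) and Markov's inequality, condition 1 fails with probability $O(((j+1)/b)^{17})=O(b^{-16})$.

The sum in condition 2 has mean at most $4$, so that condition fails with probability $O(b^{-17})$. For condition 3, a key has at most one scale with $w_x/2^s\in(1,2)$. If that scale has $\kappa_s>b^{16}$, then $\pi_s\le b^{-16}h(w_x)$ by (M3). So condition 3 fails with probability at most $b^{-16}$.

Now fix a good $\sigma$, the marks, a marked key $x$, a row $i$, and the value $H_i(x)$. The counters of the other keys remain uniform and pairwise independent. Call a key $x'\ne x$ *light* if $y_{x'}\le\eta$, and *heavy* otherwise. There are at most $b^5$ heavy keys, and
$$\sum_{\text{light}}y_{x'}^2\le\eta^2b^5,\qquad\sum_{\text{light}}y_{x'}\le b^{16}\sum_{x'}\min\{1,z_{x'}\}\le Y.$$

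Let $P\sim\mathrm{Poisson}(Ky_x)$ be the contribution of $x$ before saturation. Let $P^+$ and $P^-$ be the contributions of the light keys to the counter of $x$ and to its partner. Note that $Y/K=\eta^2/b$. We bound four failure events.

- A heavy key lands in the pair of $x$ with probability at most $1/b$.
- Since $\mathsf EP^-\le KY/(2b^6)$, we have $P^->KY$ with probability at most $1/b$.
- The cross terms in $\mathsf E(P^+-P^-)^2$ vanish, so it equals $b^{-6}\sum_{\text{light}}(K^2y_{x'}^2+Ky_{x'})\le2K^2\eta^2/b$. Thus $|P^+-P^-|>K\eta$ with probability at most $2/b$.
- The second moment of $\min\{P/K,Y\}-\min\{y_x,Y\}$ is at most $Y/K$. For $y_x\le Y$ this follows from the variance of $P$. For $y_x>Y$ it follows because $P$ stochastically dominates $\mathrm{Poisson}(KY)$. So this difference exceeds $\eta$ in magnitude with probability at most $1/b$.

Suppose that none of these occurs. If the counter of $x$ saturates, the difference of the two counters is at least $KY$, with or without saturation. So the row estimate equals $(P+P^+-P^-)/K$ clipped to $[0,Y]$, which is within $2\eta$ of $\min\{y_x,Y\}$. The rows are independent. The median is therefore within $2\eta$ of $\min\{y_x,Y\}$ except with probability at most $\binom{31}{16}(5/b)^{16}$.

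Let $\mathcal E$ be the event that $\sigma$ is not good, or $m>b$, or the median fails for a marked key, or two marked keys share all 31 counters. By (2) and the bounds above,
$$\Pr[\mathcal E]\le O(b^{-16})+b^{-17}\mathsf Em^{17}+O(b^{-16})\,\mathsf Em+(2b^6)^{-31}\mathsf Em^2=O(b^{-16}).$$

Outside $\mathcal E$, the records correspond one-to-one to the marked keys. Condition 3 gives $g_{\sigma(x)}(y_x)=\phi_{\sigma(x)}(z_x)$. The accuracy of the labels, the Lipschitz bound and (3) then give $|X^{(j)}-X|=O(m\eta)$. On $\mathcal E$ the difference is $O(m)$. By Cauchy–Schwarz and (2),
$$\mathsf E(X^{(j)}-X)^2=O\Big(\eta^2\,\mathsf Em^2+\sqrt{\mathsf Em^4\cdot\Pr[\mathcal E]}\Big)=O(\sqrt\lambda\,b^{-8}).\qquad∎$$

## 4 Multilevel measurements

An average of $\epsilon^{-2}$ measurements, each with precision $\epsilon$, would take about $\epsilon^{-3.5}$ bits. We use many coarse blocks instead, and correct their bias with fewer fine ones.

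Fix an integer $J\ge10$. Put $k=2^{8J}$ and $k_j=k\,2^{-7j}$ for $0\le j\le J$. We use $k$ probes, and probe $i$ carries a block of resolution $j$ whenever $i\le k_j$. The blocks of one probe share $\sigma$ and the marks, so they approximate the same $X$. They address their counters by $(6j+1)$-bit prefixes of the same 31 hash values. The total size is
$$\sum_jk_j\beta_j=O\Big(k\sum_j(j+1)2^{-j}\Big)=O(k).$$
With $X_i^{(-1)}=0$, the *multilevel measurement* is
$$Z=\sum_{j=0}^J\frac1{k_j}\sum_{i=1}^{k_j}\big(X_i^{(j)}-X_i^{(j-1)}\big).$$

**Lemma 4.1.** If the probes are pairwise independent, then $\mathsf E(Z-\lambda)^2\le C_1\sqrt\lambda/k$ for an absolute constant $C_1\ge1$.

*Proof.* The expectations telescope to $\mathsf EZ=\mathsf EX^{(J)}$. By Lemma 3.1,
$$|\mathsf EZ-\lambda|=O(\lambda^{1/4}2^{-4J})=O(\lambda^{1/4}k^{-1/2}).$$
Lemma 3.1, and (2) for $j=0$, also give $\|X^{(j)}-X^{(j-1)}\|_2=O(\lambda^{1/4}2^{-4j})$. So the $j$th average has standard deviation
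$$O(\lambda^{1/4}2^{-4j}k_j^{-1/2})=O(\lambda^{1/4}k^{-1/2}2^{-j/2}).$$
The standard deviation of $Z$ is at most the sum of these bounds. ∎

## 5 Double-logarithmic size sketches

For each *level* $\ell=0,\dots,S$, take a scale mixture for $h_\ell=\min\{1,2^{-\ell}f\}$ from Lemma 2.2. Our estimate will be $0$ on empty data, so assume that $W$ is nonempty. Put $\ell^*=\lceil\log f(W)\rceil\in[0,S]$. For $\ell\ge\ell^*$ the truncation affects no key, so
$$\lambda_\ell:=h_\ell(W)=2^{-\ell}f(W)\le2^{\ell^*-\ell},\qquad\text{and}\qquad\lambda_{\ell^*}>1/2.$$

Choose the least $J\ge10$ for which $\theta:=2\sqrt{C_1/k}\le\epsilon/64$. Then $\epsilon^{-2}\le k=O(\epsilon^{-2})$. Let $R\ge13$ be odd.

The *full array* consists of $R$ independent repetitions of the structure of Section 4, each maintained on all levels. A probe uses the same hash functions on all levels. In particular, it has a 17-wise independent uniform hash $u:[n]\to[0,1)$. On each level, $\sigma(x)$ is determined by the position of $u(x)$ among consecutive intervals of lengths $\pi_0,\dots,\pi_S$. We never need independence between levels.

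### 5.1 Representation

We store only the top of the full array, using the cutoff rule of Karayel's distinct counter [20].

A *column* consists of the $S+1$ blocks with the same repetition, probe and resolution. There are at most $2Rk$ columns. The *height* $L$ of a column is one more than its highest nonempty level, or $0$ if it has none. With $j$ denoting the resolution of a column, define
$$\mathrm{cost}(q)=\sum_{\text{columns}}\beta_j\,(L-q)^+,\qquad B=20R\sum_{j=0}^Jk_j\beta_j(42j+14)=O(Rk).$$
The *cutoff* $q$ is the least nonnegative integer with $\mathrm{cost}(q)\le B$. The sketch stores $q$. For each column it also stores $(L-q)^+$ in unary and the blocks on levels $q,\dots,L-1$. This determines the full array on all levels $\ell\ge q$.

**Lemma 5.1.** The sketch is composable and always occupies $O(Rk+\log\log N)$ bits.

*Proof.* The size bound follows from $\mathrm{cost}(q)\le B$ and $q\le S+1$. When two full arrays are merged, the height of each column becomes the larger of its two heights. So the new cutoff is at least both old cutoffs. The two sketches determine the merged array from the larger old cutoff upward. They therefore determine the new cutoff and the new sketch. ∎

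Given the hash functions and the coins of the elements, the result is thus independent of the order of insertions and merges.

**Lemma 5.2.** With no assumption on the dependence between probes, $\Pr[q>\ell^*]\le1/20$. If all probes are independent, then $\Pr[q>\ell^*+t]\le2^{-R-t/2}/k$ for every integer $t\ge0$.

*Proof.* Summing (4) over the levels $\ell\ge\ell^*+t$ gives
$$\Pr[L>\ell^*+t]\le2^{42j+8-t}\tag{5}$$
for a column of resolution $j$. So $G=(L-\ell^*-42j-8)^+$ satisfies $\Pr[G>t]\le2^{-t}$ for integers $t\ge0$. It follows that $\mathsf EG\le2$ and $\mathsf E2^{G/2}\le1+\sqrt2<4$. In particular $\mathsf E\,\mathrm{cost}(\ell^*)\le B/20$, and Markov's inequality gives the first claim.

With independent probes, the $Rk_j$ columns of resolution $j$ are independent. Their values of $G$ sum to more than $6Rk_j$ with probability at most $4^{Rk_j}2^{-3Rk_j}=2^{-Rk_j}$. If this happens for no $j$, then $\mathrm{cost}(\ell^*)\le B$. Since $k_J=2^J$, we get $\Pr[q>\ell^*]\le2^{1-R2^J}$.

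Also, $q>\ell^*+t$ requires a column of height above $\ell^*+t$. By (5), this has probability at most $R\,2^{50J+9-t}$. The geometric mean of the two bounds is at most $2^{-R-8J-t/2}$, because $2^J-3\ge66J+10$ for $J\ge10$. ∎

### 5.2 The estimate

Let $\hat\lambda_\ell$ be the median of the $R$ multilevel measurements on level $\ell$, clipped to $[0,1]$. Select the largest $\ell\in[q,S]$ with $\hat\lambda_\ell\ge1/4$, and return $\hat f=2^\ell\hat\lambda_\ell$. Return $0$ if there is no such level.

**Lemma 5.3.** Suppose that the repetitions are independent and that the probes within each are pairwise independent. For any cutoff $q$, which may depend arbitrarily on the randomness,
$$\Pr\big[|\hat f-f(W)|>\epsilon f(W)\big]\le2\cdot8^{-R}+\Pr[q>\ell^*],\qquad \mathrm{NRMSE}^2\le\frac{\epsilon^2}{20}+\Pr[q>\ell^*].$$

*Proof.* A median deviates by $\tau$ only if at least half the repetitions do. So for $\ell\ge\ell^*$, Lemma 4.1 gives
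$$\Pr[|\hat\lambda_\ell-\lambda_\ell|\ge\tau]\le2^R\Big(\frac{C_1\sqrt{\lambda_\ell}}{k\tau^2}\Big)^{R/2}=\Big(\frac\theta\tau\Big)^R\lambda_\ell^{R/4}.\tag{6}$$
Take $\tau=\epsilon/8$ and sum over levels. Except with probability $2\cdot8^{-R}$, every level $\ell\ge\ell^*$ has error below $\epsilon/8$. If also $q\le\ell^*$, then level $\ell^*$ qualifies for selection. The selected level then has $\ell\ge\ell^*$ and $\lambda_\ell\ge1/8$, so its relative error is at most $\epsilon$.

For the mean squared relative error, there are three cases.

- *No level $\ell\ge\ell^*$ is selected.* Then $0\le\hat f\le f(W)$, and either $q>\ell^*$ or $\hat\lambda_{\ell^*}<1/4$. This case contributes at most $\Pr[q>\ell^*]+16\theta^2$.
- *One of $\ell^*,\ell^*+1,\ell^*+2$ is selected.* Integrating (6) gives $\mathsf E(\hat\lambda_\ell-\lambda_\ell)^2\le2\theta^2$. This case contributes at most $2\theta^2(4+16+64)$.
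- *A higher level is selected.* Such a level has $\lambda_\ell\le1/8$, so it is selected with probability at most $(8\theta)^R\lambda_\ell^{R/4}\le64\theta^2\lambda_\ell^3$. Its squared relative error is at most $\lambda_\ell^{-2}$. These levels together contribute at most $16\theta^2$.

The total is at most $200\theta^2+\Pr[q>\ell^*]$, and $200\theta^2\le\epsilon^2/20$. ∎

**Theorem 5.4.** Let $f\in\mathcal Q$ and $\epsilon,\delta\in(0,1/2)$. Given shared hash functions, there is a composable sketch for data with values at least $1$ and sum at most $N$ that always occupies
$$O\big(\epsilon^{-2}\log(1/\delta)+\log\log N\big)$$
bits. Its estimate of $f(W)$ has NRMSE at most $\epsilon$, and has relative error at most $\epsilon$ with probability at least $1-\delta$. The hidden constant does not depend on $f$.

*Proof.* Use independent probes, and let $R$ be the least odd integer that is at least $\max\{13,\log(2/\delta)\}$. Lemma 5.1 gives the size. Lemma 5.2 gives $\Pr[q>\ell^*]\le2^{-R}\epsilon^2$, and Lemma 5.3 then gives both error bounds. ∎

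After the normalization $f(1)=1$, only the element mapping depends on $f$. Merging and estimation are the same for the whole class.

### 5.3 Explicit hash functions

**Theorem 5.5.** Let $f\in\mathcal Q$ and $\epsilon\in(0,1/2)$, and let the data be as in Theorem 5.4, with keys in $[n]$. There is a sketch of $O(\epsilon^{-2}+\log n+\log\log N)$ bits, including the seed of all its hash functions, that has relative error at most $\epsilon$ with probability at least $7/8$. Sketches with the same seed are composable.

*Proof.* Take $R=13$ and $t=\lceil\log(20nRk(S+1)^2)\rceil$. A probe uses a random polynomial $U$ of degree at most 16 over $\mathrm{GF}(2^t)$, and sets $u(x)=2^{-t}U(x)$, reading $U(x)$ as an integer. It uses 31 random polynomials of degree at most 2 for the $H_i$. Note that $t\ge6J+1$.

A probe is thus described by $110t$ bits. In each repetition we draw uniform $\alpha,\alpha'\in\mathrm{GF}(2^{110t})$ and give probe $i$ the description $\alpha+i\alpha'$, identifying the indices with distinct field elements. The descriptions are uniform and pairwise independent. The seed has $O(t)=O(\log n+\log\log N+\log(1/\epsilon))$ bits.

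For the analysis, add to $u(x)$ a uniform variable in $[0,2^{-t})$, independently for each key and probe. The perturbed values are uniform on $[0,1)$ and 17-wise independent within a probe. Lemma 5.3 and the first part of Lemma 5.2 bound the failure probability of the perturbed sketch by $2\cdot8^{-13}+1/20$.

The perturbation changes a scale only if the dyadic interval of length $2^{-t}$ that contains $u(x)$ also contains the right endpoint of a scale interval. There are at most $(S+1)^2$ such endpoints over all levels. So the two sketches differ with probability at most $nRk(S+1)^22^{-t}\le1/20$. The total failure probability is below $1/8$. ∎

## 6 Full range sketches

We now allow the statistic to be specified after the data are sketched. As in [11], it suffices to estimate a family of basis functions with small NRMSE. Our basis consists of the hard caps.

**Theorem 6.1.** Let $\epsilon\in(0,1/2)$. In the setting of Theorem 5.4, there is a composable sketch of worst-case size $O(\epsilon^{-2}\log N)$ that provides, for each concave sublinear $f$, an estimate of $f(W)$ with NRMSE at most $\epsilon$.

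*Proof.* For $d=0,\dots,S$, let $I_d=(2^{d-1},2^d]\cap[1,N]$. We first show that one full array serves all $\mathsf{cap}_T$ with $T\in I_d$. On level $\ell$, put $s=\min\{d,\ell\}$ and $\tau=\min\{T,2^\ell\}/2^s\in(1/2,1]$. Then
$$\min\{1,2^{-\ell}\mathsf{cap}_T(w)\}=2^{s-\ell}\min\{w/2^s,\tau\}.$$
This function has a scale mixture supported on the single scale $s$:
$$\pi_s=2^{s-\ell-1},\qquad\kappa_s=1,\qquad\phi_s(z)=\phi_s^\circ(z)=\frac{2\min\{z,\tau\}}{1-e^{-z}}.$$
Sections 3–5 use only (M1)–(M4), so they apply to this mixture. Only the labels depend on $T$, and all records in a block have the same label. We therefore omit the labels and supply them at query time.

Maintain one such array for each $d$, with independent probes and $R=13$. Let $q_d$ be its cutoff. Storing all the $q_d$ separately would add order $\log N\log\log N$ bits, so we cut array $d$ at
$$\bar q_d=\max_{d'}\big(q_{d'}-3|d-d'|\big)\ \ge\ q_d.$$
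This is the least 3-Lipschitz majorant of the sequence $(q_d)$. Its first term and successive differences take $O(S)$ bits. Each truncated array takes $O(k)$ bits, so the total is $O(\epsilon^{-2}\log N)$.

To merge two sketches, let $\tilde q$ be the pointwise maximum of their stored cutoff sequences. It is at most the new sequence $\bar q$, since cutoffs only increase under merging. The stored blocks determine $\max\{\tilde q_d,q_d\}$ for each merged array. The least 3-Lipschitz majorant of these values is exactly the new $\bar q$. So the sketch is composable.

Fix $T\in I_d$ and write $\ell^*(T)=\lceil\log\mathsf{cap}_T(W)\rceil$. Choose $T_{d'}\in I_{d'}$ for every $d'$, with $T_d=T$. Since $T_{d'}/T\le4^{|d-d'|}$, we have $\ell^*(T_{d'})\le\ell^*(T)+2|d-d'|$. So $\bar q_d>\ell^*(T)$ implies that $q_{d'}>\ell^*(T_{d'})+|d-d'|$ for some $d'$. By Lemma 5.2, this has probability at most
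$$\frac2k\sum_{t\ge0}2^{-R-t/2}\le\frac{\epsilon^2}2.$$
By Lemma 5.3, the estimate $\widehat{\mathsf{cap}}_T$ has NRMSE at most $\epsilon$.

Finally, a concave sublinear $f$, extended as in Section 2, equals $\int_{[1,N]}\mathsf{cap}_T\,d\mu(T)$ for the finite nonnegative measure $\mu=-df'$. This is the capping transform of [11]. We return $\hat f=\int\widehat{\mathsf{cap}}_T\,d\mu(T)$. Minkowski's inequality gives
$$\|\hat f-f(W)\|_2\le\int\epsilon\,\mathsf{cap}_T(W)\,d\mu(T)=\epsilon f(W).\qquad∎$$

The logarithmic factor is necessary. We use the fact that the indexing problem on $r$ bits needs $\Omega(r)$ bits of one-way communication, with shared randomness and success probability $2/3$ [21]. Our reduction places one copy of the construction of Jayram, Kumar and Sivakumar [17] on each scale.

**Theorem 6.2.** Let $\epsilon\le1/100$ and $n\ge N\ge4\epsilon^{-2}$. A composable sketch that estimates each $\mathsf{cap}_T(W)$, $T\in[1,N]$, with NRMSE at most $\epsilon$ has worst-case size $\Omega(\epsilon^{-2}\log(\epsilon^2N))$, even with free shared randomness.

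*Proof.* Let $p$ be the largest odd integer at most $(100\epsilon)^{-2}$. Put $t=400p$ and $M=\lfloor\log_4(\epsilon^2N)\rfloor$. Alice holds $\zeta^1,\dots,\zeta^M\in\{\pm1\}^p$. Bob holds $(i,a)$ and wants $\zeta^i(a)$. They share independent uniform vectors $\omega_1,\dots,\omega_t\in\{\pm1\}^p$ and form the sets
$$\mathcal A_{i'}=\{(u,\operatorname{sign}\langle\zeta^{i'},\omega_u\rangle):u\in[t]\},\qquad\mathcal B=\{(u,\omega_u(a)):u\in[t]\}.$$

For each $i'\in[M]$, $c\in[2^{M-i'}]$ and $e\in\mathcal A_{i'}$, Alice inserts the key $(i',c,e)$ with value $4^{i'}$. She sends her sketch. Bob inserts the key $(i,c,e)$ with value $4^i$ for each $c\in[2^{M-i}]$ and $e\in\mathcal B$. The sum of the values and the number of possible keys are both at most $4t\,4^M\le N$. We have
$$\mathsf{cap}_{4^i}(W)=2^{M+i}\Big(|\mathcal A_i\cup\mathcal B|+t\sum_{i'\ne i}2^{-|i-i'|}\Big).$$
The expression in parentheses is at most $4t$, and Bob knows its second term. So with probability at least $8/9$ he learns $|\mathcal A_i\cup\mathcal B|$ to within $12\epsilon t\le48\sqrt p$.

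Now $|\mathcal A_i\cup\mathcal B|=3t/2-\Sigma/2$, where $\Sigma=\sum_u\omega_u(a)\operatorname{sign}\langle\zeta^i,\omega_u\rangle$. The terms of $\zeta^i(a)\Sigma$ are independent signs with mean $\binom{p-1}{(p-1)/2}2^{1-p}\ge1/(2\sqrt p)$. By Chebyshev's inequality, $\zeta^i(a)\Sigma/2\ge50\sqrt p$ with probability at least $24/25$. Comparing his estimate with $3t/2$, Bob finds $\zeta^i(a)$ with probability above $2/3$. The sketch therefore has $\Omega(Mp)$ bits. ∎

## 7 Limits

### 7.1 Sketch size

The class $\mathcal Q$ contains the distinct count. For small $\epsilon$ and $\delta$, and with $n$ and $N$ large enough in terms of them, distinct counting requires $\Omega(\epsilon^{-2}\log(1/\delta))$ bits [18]. This is a one-way communication bound and allows shared randomness.

The class also contains the sum. A sketch of the sum with relative error below $1/2$ distinguishes the single elements of values $1,4,16,\dots$ up to $N$. So it needs $\Omega(\log\log N)$ bits. Theorem 5.4 is therefore optimal for the class. When the seed is stored and $N\ge n$, the term $\log n$ of Theorem 5.5 is needed already for distinct counting [1].

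### 7.2 The class of functions

Neither condition in the definition of $\mathcal Q$ can be dropped from Theorem 5.4. Let $T=\lfloor N/2\rfloor$. On $[1,N]$, the function $1+\mathbf 1[w>T]$ is nondecreasing, and the function $2-\mathbf 1[w>T]$ has $f(w)/w$ nonincreasing.

Given $a,a'\in[T]$, let Alice insert $(x,a)$ and Bob insert $(x,T+1-a')$. An estimate of either statistic with relative error $1/4$ decides whether $a\ge a'$. This comparison needs $\Omega(\log T)$ bits of one-way communication, even with shared randomness [22].

### 7.3 Signed inverse transforms

The method of [11] approximates $\mathsf{cap}_1$ by a function
$$F(w)=\int_0^\infty(1-e^{-wt})\,d\alpha(t)$$
for a signed measure $\alpha$. It sketches separately the parts $F_+$ and $F_-$ that come from the positive and negative parts of $\alpha$. Its error bound is then multiplied by $\rho=\sup_{w>0}\max\{F_+(w),F_-(w)\}/F(w)$. No choice of $\alpha$ makes this factor polynomial in $1/\epsilon$.

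**Proposition 7.1.** If $F$ approximates $\mathsf{cap}_1$ on $(0,\infty)$ with relative error $\epsilon$, and $\epsilon$ is sufficiently small, then $\rho\ge2^{\Omega(1/\epsilon)}$.

*Proof.* We have $\int(1-e^{-t})\,d|\alpha|(t)\le2\rho F(1)\le4\rho$. For complex $w$ with $|w-1|<1$,
$$|1-e^{-wt}|\le2\min\{1,t\}\le4(1-e^{-t}).$$
So $F$ is analytic and bounded by $16\rho$ in this disc. By Cauchy's estimates, its Taylor polynomial of degree $d$ at $1$ is within $16\rho\,2^{-d}$ of $F$ on $[1/2,3/2]$.

Bernstein's theorem [4] states that every polynomial of degree at most $d$, for $d\ge1$, differs from $|x|$ by at least $c/d$ somewhere on $[-1,1]$, where $c>0$ is absolute. Since $\mathsf{cap}_1(w)=(w+1-|w-1|)/2$, it follows that $\epsilon+16\rho\,2^{-d}\ge c/(4d)$. Taking $d=\lfloor c/(8\epsilon)\rfloor$ gives $16\rho\ge\epsilon\,2^d$. ∎

## 8 Conclusion

With shared hash functions and $N=\mathrm{poly}(n)$, every monotone sublinear statistic can be sketched composably within the asymptotic size of a distinct counter. For small $\epsilon$ and $n\ge N\ge\epsilon^{-3}$, one sketch for all concave sublinear statistics takes $\Theta(\epsilon^{-2}\log N)$ bits.

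Two questions remain. The first is whether a version of this design has constants small enough for practical use. The second is whether Theorem 5.5 extends to $O(\epsilon^{-2}\log(1/\delta)+\log n+\log\log N)$ bits for all $\delta$ with explicit hash functions, as it does for distinct counting [5, 20].
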